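# The Exact Asymptotic Rate of the Anderson Accelerated Asynchronous Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

ADGM-AA, due to Li and Wu, combines the asynchronous gradient method DAve-G with safe-guarded Anderson acceleration. On smooth convex problems, its known guarantee is an $O((D+1)/k)$ bound on the best iterate, which requires a maximum delay $D$, summable safe-guard tolerances, and a step-size $\alpha<1/L$. We determine the worst-case rate of the unmodified method, including the leading constant, on every communication schedule. For all $\alpha\in(0,2/L)$ and all non-increasing tolerances, the last iterate satisfies
$$f(x_k)-f(x^\star)\le(1+o(1))\,\frac{R_k^2}{4\alpha\tau_k}\qquad(\tau_k\to\infty).$$
Here $R_k$ is the initial distance plus the accumulated tolerance, and $\tau_k$ is an effective iteration count computed from the schedule. It satisfies $\tau_k\ge k/(2+2\bar d_k)$, where $\bar d_k$ is the delay averaged over workers and iterations. A matching lower bound shows that the coefficient $1/(4\alpha\tau_k)$ cannot be improved on any schedule. We also give a finite-time bound that is smaller than the known one at every iteration, and show that the error on a fixed problem is $o(1/\tau_k)$ when the tolerances are also summable.

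## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where worker $i$ holds the convex and $L$-smooth loss $f_i$, and a master combines the gradients that the workers return. An asynchronous master updates as soon as some gradients arrive. This removes idle time, but the update then mixes gradients evaluated at different points.

Li & Wu (2026) add Anderson acceleration (AA) to such a scheme and call the result ADGM-AA. Their main result (Theorem 4.1 there) states that if all delays are at most $D$ and $\alpha\in(0,1/L)$, then
$$\min_{j\le k}f(x_j)-f(x^\star)\le\frac{3(1+\alpha L)(D+1)\,(\|x_0-x^\star\|+\eta_{\rm sum})^2}{2\alpha k},\tag{2}$$
where $\eta_{\rm sum}$ is the total safe-guard tolerance of the accepted AA steps.

The bound (2) leaves three questions open. First, the master has no function values and cannot identify the best iterate, so one would like a guarantee for the last one. Second, a single long delay inflates (2) forever, and it is unclear which feature of the delays really determines the speed. Third, no lower bound is given. We answer all three.

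### 1.1 Related work

Our results draw on three lines of work.

#### 1.1.1 Anderson acceleration

AA (Anderson, 1965) extrapolates a fixed-point iteration from its recent residuals. It can fail to converge on smooth convex problems (Mai & Johansson, 2020), so global guarantees rely on safe-guards (Zhang et al., 2020; Bian & Li, 2026). Distributed versions are given by Liu & Wu (2026) for time-varying networks and by Li & Wu (2026) for the master-worker setting. The latter safe-guard turns AA into a gradient method with bounded errors. Without delays, such methods are analysed by Schmidt et al. (2011).

#### 1.1.2 Asynchronous distributed optimization

DAve-G is the smooth case of DAve-RPG (Mishchenko et al., 2018; 2020). For convex problems, Mishchenko et al. (2020) allow $\alpha<2/L$ and unbounded delays, and bound the smallest gradient norm by $O(1/\sqrt m)$ after $m$ epochs. They prove convergence of the iterates when the minimizer is unique or the epochs have bounded length. Delay-free step-sizes are also available for coordinate updates (Wu et al., 2023) and bundle methods (Cederberg et al., 2025). Rates governed by an average delay are known for variants of asynchronous stochastic gradient descent (Cohen et al., 2021; Koloskova et al., 2022; Feyzmahdavian & Johansson, 2023). None of these works identifies the worst-case constant on a given schedule.

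#### 1.1.3 Exact and last-iterate rates

For gradient descent with $\alpha\le1/L$, Drori & Teboulle (2014) show that the worst-case error is exactly $L\|x_0-x^\star\|^2/(4\alpha Lk+2)$. Kim (2024) settles all $\alpha<2/L$. Our main theorem extends the leading term of this rate to asynchronous, safe-guarded iterations.

Several ingredients of our proof have precedents. Zamani & Glineur (2023) obtain last-iterate bounds from a moving comparison point. Davis & Drusvyatskiy (2019) use the Moreau envelope as a Lyapunov function, and Ou et al. (2026) let its parameter vary in time. Weighting past iterates by their influence on the future goes back to Tsitsiklis et al. (1986), and the associated variance is used by Touri & Nedić (2014). Our lower bound uses the Huber function of Drori & Teboulle (2014).

### 1.2 Contribution

We leave ADGM-AA unchanged and replace $k/(D+1)$ by an effective iteration count $\tau_k$. All upper bounds below allow $\alpha\in(0,2/L)$ and unbounded delays.

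1) Our main result (Theorem 4.2) bounds the error of the last iterate by $(1+\varepsilon_k)R_k^2/(4\alpha\tau_k)$, with an explicit $\varepsilon_k=O(\tau_k^{-1/2})$. The tolerances must be non-increasing but need not be summable.

2) We prove a matching lower bound on every schedule (Theorem 4.3 and Corollary 4.1). To our knowledge, the resulting exact leading term is new even for DAve-G.

3) We prove a finite-time bound that improves (2) for every $k$ and holds for an average that the master can compute (Theorem 4.1).

4) For summable non-increasing tolerances, we show that the iterates converge and that the error on each fixed problem is $o(1/\tau_k)$ (Corollary 4.2).

### 1.3 Outline

Section 2 recalls the two algorithms, and Section 3 constructs $\tau_k$. Section 4 states the convergence results, which Section 5 evaluates on two schedules. Section 6 concludes. All proofs are in Appendix A.

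### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $\operatorname{avg}_i$ stands for $\frac1n\sum_{i=1}^n$. Intervals of indices, such as $(a,b]$, contain only integers. We write $\mathrm T_i(x)=x-\alpha\nabla f_i(x)$.

## 2 Preliminaries: DAve-G and ADGM-AA

This section restates Algorithms 1–2 of Li & Wu (2026) in the form used by our analysis.

### 2.1 DAve-G

The master sends $x_0$ to all workers, computes $x_1$ from their gradients, and sends $x_1$ to all of them. Afterwards, whenever some workers report, the master stores their gradients, computes the next iterate, and sends it to those workers.

Let $P_i\supseteq\{0,1\}$ be the set of indices of the iterates sent to worker $i$. We call $(P_1,\dots,P_n)$ the *schedule*. When $x_j$ is computed, the stored gradient of worker $i$ was evaluated at $x_{s_i(j)}$, where
$$s_i(j)=\text{the second largest element of }P_i\cap[0,j],\qquad j\ge1.$$
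Thus $s_i$ is non-decreasing and $s_i(j)<j$. The delay is $d^i_{j-1}=j-1-s_i(j)$. The DAve-G step is
$$x_j^{\rm DAve}=\operatorname{avg}_i\mathrm T_i(x_{s_i(j)}).\tag{3}$$

### 2.2 ADGM-AA

ADGM-AA forms a candidate $x_j^{\rm AA}$ as an affine combination of the most recent points (3), with coefficients that minimize the norm of the combined residual. The safe-guard accepts the candidate if $\|x_j^{\rm AA}-x_j^{\rm DAve}\|\le\eta_j$, and takes $x_j^{\rm DAve}$ otherwise. Hence
$$x_j=\operatorname{avg}_i\mathrm T_i(x_{s_i(j)})+e_j,\qquad\|e_j\|\le\eta_j.\tag{4}$$
Our $\eta_j$ is $\eta_{j-1}$ in Li & Wu (2026), who suggest $\eta_j=c\,j^{-(1+\epsilon)}$. The choice $\eta_j\equiv0$ gives DAve-G.

Our proofs use only (4). They therefore apply to every memory size and to any other rule for generating candidates.

## 3 Effective iteration count

This section defines the quantity that governs the rate and relates it to a random walk on the iteration indices.

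### 3.1 Definition and relation to the delays

Define
$$\tau_0=0,\qquad\tau_j=1+\operatorname{avg}_i\tau_{s_i(j)}.\tag{5}$$
For a synchronous schedule, $\tau_k=k$. Let $a_j=1+\operatorname{avg}_i d^i_{j-1}$, and let $\bar d_k=\frac1k\sum_{j=1}^k\operatorname{avg}_i d^i_{j-1}$ be the average delay.

**Lemma 3.1.** *The sequence $\tau_k$ is non-decreasing, and $\tau_k\to\infty$ if every $P_i$ is infinite. For all $k\ge1$,*
$$\tau_k\ge\max\Big\{\frac{k}{\max_{j\le k}a_j},\ \frac{k}{2(1+\bar d_k)}\Big\}.\tag{6}$$
*In particular, $\tau_k\ge k/(D+1)$ if all delays are at most $D$.*

*Proof.* See Appendix A.1. □

### 3.2 A backward random walk

Fix $k\ge1$. Start a walk at index $k$. From $j\ge1$, it moves to $s_i(j)$, with $i$ drawn uniformly and independently, and it stops at $0$. The walk is only a tool of the analysis, and the schedule is not assumed to be random.

Let $p_j$ be the probability that the walk visits $j$. The *mass* of an index set $I$ is $\sum_{j\in I}p_j$. Let $\pi_j$ be the distribution of the first visited index that is at most $j$, so that $\pi_j(b)\le p_b$.

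For a sequence $v$, write $\pi_j[v]=\sum_b\pi_j(b)v_b$. Then $\pi_0[v]=v_0$ and $\pi_k[v]=v_k$. The indices defining $\pi_j$ and $\pi_{j-1}$ differ only when the walk visits $j$, so
$$\pi_j[v]-\pi_{j-1}[v]=p_j\big(v_j-\operatorname{avg}_i v_{s_i(j)}\big),\qquad1\le j\le k.\tag{7}$$
Taking $v=\tau$ gives $\sum_{j=1}^kp_j=\tau_k$. We define
$$\bar x_k=\frac1{\tau_k}\sum_{j=1}^kp_jx_j,\qquad M_j(u)=\sum_b\pi_j(b)\|x_b-u\|^2,\qquad\Delta_j=\operatorname{avg}_i\|x_j-x_{s_i(j)}\|^2,\tag{8}$$
and $\Delta_0=0$. The master can compute $\bar x_k$ online without extra communication. Indeed, if $v_0=0$ and $v_j=x_j+\operatorname{avg}_iv_{s_i(j)}$, then (7) gives $\bar x_k=v_k/\tau_k$.

An index $b<j$ is *active at $j$* if $b=s_i(l)$ for some $i$ and some $l\ge j$. The distribution $\pi_{j-1}$ is supported on such indices. The next lemma uses the fact that each worker processes one iterate at a time.

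**Lemma 3.2.** *If $1\le j\le k$ and $b$ is active at $j$, then $(b,j]$ has mass at most $n$, and $\|x_b-x_j\|^2\le2n(\Delta_b+\Delta_j)$.*

*Proof.* See Appendix A.2. □

## 4 Convergence analysis

We keep the first two assumptions of Li & Wu (2026) and drop their delay bound.

**Assumption 4.1** (convexity and smoothness). *Every $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 4.2** (solvability). *The function $f$ has a minimizer $x^\star$.*

Throughout, $\{x_k\}$ is generated by ADGM-AA on an arbitrary schedule, and
$$R_k=\|x_0-x^\star\|+\sum_{j=1}^k\eta_j.$$
The first two lemmas refine Lemmas 4.1–4.2 of Li & Wu (2026).

**Lemma 4.1.** *Suppose that Assumption 4.1 holds. For $j\ge1$ and $u\in\mathbb R^d$, let*
$$\Gamma_j(u)=\|x_j-u\|^2-\operatorname{avg}_i\|x_{s_i(j)}-u\|^2-2\langle e_j,x_j-u\rangle.$$
*Then*
$$\Gamma_j(u)\le-2\alpha\langle\nabla f(u),x_j-u\rangle-(1-\alpha L/2)\Delta_j,\tag{9}$$
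$$\Gamma_j(u)\le-2\alpha\big(f(x_j)-f(u)\big)-(1-\alpha L)\Delta_j.\tag{10}$$

*Proof.* See Appendix A.3. □

**Lemma 4.2.** *Suppose that Assumptions 4.1–4.2 hold and $\alpha\in(0,2/L)$. Then $\|x_j-x^\star\|\le R_j$ for all $j\ge0$.*

*Proof.* See Appendix A.4. □

These lemmas already give a finite-time improvement of (2).

**Theorem 4.1.** *Suppose that Assumptions 4.1–4.2 hold and $\alpha\in(0,2/L)$. Let $\bar\alpha=\min\{\alpha,2/L-\alpha\}$. For all $k\ge1$,*
$$\max\Big\{f(\bar x_k),\ \min_{j\le k}f(x_j)\Big\}-f(x^\star)\le\frac{R_k^2+\sum_{j=1}^k\eta_j^2}{2\bar\alpha\tau_k}\le\frac{R_k^2}{\bar\alpha\tau_k}\le\frac{2(1+\bar d_k)R_k^2}{\bar\alpha k}.\tag{11}$$

*Proof.* See Appendix A.5. □

In this theorem, $\eta_j$ may be replaced by $0$ at rejected steps, since (4) remains true. Then $R_k\le\|x_0-x^\star\|+\eta_{\rm sum}$. As $\tau_k\ge k/(D+1)$, the bound $R_k^2/(\bar\alpha\tau_k)$ is smaller than (2) by a factor of at least $3(1+\alpha L)/2$ whenever (2) applies.

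For the last iterate, we must exclude a large error in the final steps. The following condition does so, and it covers the tolerances suggested by Li & Wu (2026).

**Assumption 4.3** (monotone tolerances). *The sequence $\{\eta_j\}$ is non-increasing.*

We also need to transfer a small gradient from an earlier time to time $k$.

**Lemma 4.3.** *Suppose that Assumption 4.1 holds and $\alpha\in(0,2/L)$. For all $0\le j<k$ and $u\in\mathbb R^d$, there is a point $y$ such that*
$$\|\nabla f(y)\|\le\|\nabla f(u)\|,\qquad\|x_k-y\|\le\sqrt{M_j(u)}+\sum_{l=j+1}^kp_l\eta_l.$$

*Proof.* See Appendix A.6. □

**Theorem 4.2** (main theorem). *Suppose that Assumptions 4.1–4.3 hold and $\alpha\in(0,2/L)$. Let $B=12n^2/(2-\alpha L)$. For every schedule and all $k\ge1$,*
$$f(x_k)-f(x^\star)\le(1+\varepsilon_k)\frac{R_k^2}{4\alpha\tau_k},\qquad\varepsilon_k=30\sqrt{\frac B{\tau_k}}+\frac{10^6B^4}{\tau_k}.\tag{12}$$

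*Proof.* See Appendix A.7. □

The constant $4$ can be read off from the gradient flow $x(t)$. Let $f_H(x)=\min_u\{f(u)+\|x-u\|^2/(2H)\}$. Then $f_{2(T-t)}(x(t))$ is non-increasing on $[0,T]$, so
$$f(x(T))\le f_{2T}(x_0)\le f(x^\star)+\frac{\|x_0-x^\star\|^2}{4T}.$$
Our proof replaces $\|x-u\|^2$ by $M_j(u)$ and uses Lemma 3.2 to show that staleness affects only lower-order terms.

The next result shows that the leading term of (12) is attained.

**Theorem 4.3.** *Fix any schedule, memory size, tolerances, $\alpha>0$, $k\ge1$, and $\rho>0$. There is a one-dimensional problem satisfying Assumptions 4.1–4.2, with $|x_0-x^\star|=\rho+\sum_{j=1}^k\eta_j$, such that every $x$ in the convex hull of $x_0,\dots,x_k$ satisfies*
$$f(x)-f(x^\star)\ge\frac{L\rho^2}{4\alpha L\tau_k+2}.$$

*Proof.* See Appendix A.8. □

**Corollary 4.1.** *Fix $n$, $L$, $\alpha\in(0,2/L)$, a schedule, a memory size, and non-increasing tolerances. Let $W_k$ be the supremum of $(f(x_k)-f(x^\star))/R_k^2$ over all dimensions, all problems satisfying Assumptions 4.1–4.2, and all $x_0\ne x^\star$. Then*
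$$\frac{1}{1+1/(2\alpha L\tau_k)}\le4\alpha\tau_kW_k\le1+\varepsilon_k.$$
*Hence $4\alpha\tau_kW_k\to1$ as $\tau_k\to\infty$, uniformly in the schedule, the memory size, and the tolerances.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, let $\rho\to\infty$ in Theorem 4.3, so that $\rho/R_k\to1$. □

The worst-case problem depends on $k$. On a fixed problem, the error decays strictly faster.

**Corollary 4.2.** *Under the conditions of Theorem 4.2, suppose that every $P_i$ is infinite and $\sum_j\eta_j<\infty$. Then $x_k$ converges to a minimizer of $f$, and $f(x_k)-f(x^\star)=o(1/\tau_k)$.*

*Proof.* See Appendix A.9. □

With bounded average delay and $\eta_j=c\,j^{-(1+\epsilon)}$, the last iterate therefore has error $o(1/k)$. Theorem 4.2 also covers the non-summable tolerances $\eta_j=c\,j^{-b}$ with $1/2<b<1$, for which it gives $O(k^{1-2b})$.

The exactness of (12) is asymptotic. Our estimate of $\varepsilon_k$ is crude, and it is small only when $\tau_k$ is large compared with $10^6B^4$. At shorter horizons the useful bound is (11), which has no further dependence on $n$. For $\alpha\le1/L$ and small tolerances, its first expression is within a factor of about $2+1/(\alpha L\tau_k)$ of Theorem 4.3. The lower bound concerns iterations of the form (4), and does not apply to momentum methods.

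## 5 Examples

We compare the bounds on two schedules with $n\ge2$. In both, workers $2,\dots,n$ report at every iteration. The tolerances are summable and non-increasing, and we evaluate all bounds with the common radius $R=\lim_kR_k$.

### 5.1 A persistent straggler

Let $P_1=\{0,1,1+q,1+2q,\dots\}$ with $q\ge n$. Then $D+1=2q-1$, so the right-hand side of (2) is at least $3(2q-1)LR^2/k$ for every admissible step-size. Counting epochs does not remove the factor $q$, since only $O(1+k/q)$ epochs are completed.

In contrast, $a_j\le3q/n$, so $\tau_k\ge nk/(3q)$. With $\alpha=1/L$, Theorem 4.1 gives $3qLR^2/(nk)$ for all $k$, and Theorem 4.2 gives $(\frac34+o(1))\,qLR^2/(nk)$ for the last iterate. For large $q$, these improve (2) by factors of about $2n$ and $8n$.

### 5.2 A single outage

Let $P_1$ contain every index except $2,\dots,q+1$. Then $D=q$, and (2) carries the factor $q+1$ at all times. However, $\tau_j=\tau_{j-1}+1$ for $j\ge q+3$, so $\tau_k\ge k-q-1$. The outage costs at most $q+1$ effective iterations and leaves the leading term unchanged.

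## 6 Conclusion

On every schedule, the worst-case coefficient of ADGM-AA for smooth convex problems is $(1+o(1))/(4\alpha\tau_k)$. This holds for the last iterate, for all step-sizes below $2/L$, and without a delay bound. The delays enter the leading term only through the linear recursion (5). The coefficient is the same as for DAve-G, so the benefit of the Anderson steps under this safe-guard is problem-dependent. It remains open whether the remainder $\varepsilon_k$ can be made independent of $n$.

## A Proofs

We use two standard facts about a convex $L$-smooth function $\phi$ (Nesterov, 2018, Theorem 2.1.5). For all $x,y,u$,
$$\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge\tfrac1L\|\nabla\phi(x)-\nabla\phi(y)\|^2,\tag{13}$$
$$\phi(x)-\phi(u)\le\langle\nabla\phi(y),x-u\rangle+\tfrac L2\|x-y\|^2.\tag{14}$$
The second combines the quadratic upper bound and the linear lower bound at $y$. By (13), each $\mathrm T_i$ is nonexpansive when $\alpha\in(0,2/L)$.

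### A.1 Proof of Lemma 3.1

We have $\tau_1-\tau_0=1$, and $\tau_{j+1}-\tau_j=\operatorname{avg}_i(\tau_{s_i(j+1)}-\tau_{s_i(j)})$ for $j\ge1$. Monotonicity follows by induction. If every $P_i$ is infinite, then $s_i(j)\to\infty$. A finite limit $\tau_\infty$ would satisfy $\tau_\infty=1+\tau_\infty$ by (5), which is impossible.

By induction, a sequence with $v_0=0$ and $v_j-\operatorname{avg}_iv_{s_i(j)}\le1$ for $1\le j\le k$ satisfies $v_k\le\tau_k$. Since $a_j=\operatorname{avg}_i(j-s_i(j))$, the choice $v_j=j/\max_{l\le k}a_l$ gives the first bound in (6).

For the second bound, let $A=1+\bar d_k=\frac1k\sum_{j=1}^ka_j$, and define
$$\varphi(t)=\Big(\frac1A-\frac t{2A^2}\Big)_+,\qquad v_j=\sum_{l=1}^j\varphi(a_l).$$
The function $\varphi$ is non-increasing, and $\int_0^\infty\varphi=1$. Fix $j$. Let $q_l$ be the fraction of workers with $s_i(j)<l$, and let $Q_l=q_1+\dots+q_l$, with $Q_0=0$. For $1\le l\le j$, monotonicity of $s_i$ gives $Q_l=\operatorname{avg}_i(l-s_i(j))_+\le a_l$. Therefore
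$$v_j-\operatorname{avg}_iv_{s_i(j)}=\sum_{l=1}^jq_l\varphi(a_l)\le\sum_{l=1}^j(Q_l-Q_{l-1})\varphi(Q_l)\le1.$$
It follows that $\tau_k\ge v_k\ge k/A-kA/(2A^2)=k/(2A)$.

### A.2 Proof of Lemma 3.2

Write $b=s_i(l)$ with $b<j\le l$. Let $v$ be the indicator of the indices larger than $b$. For $m\in(b,j]$ we have $s_i(m)\le b$, so (7) gives $\pi_m[v]-\pi_{m-1}[v]\ge p_m/n$. Summing over $m$ and using $0\le v\le1$ proves the first claim.

The set $P_i\cap(b,l]$ has exactly one element. If this element is at most $j$, then $s_i(j)=b$, so $\|x_b-x_j\|^2\le n\Delta_j$. Otherwise $P_i\cap[0,j]=P_i\cap[0,b]$. This set contains $1$, so $b\ge1$ and $s_i(b)=s_i(j)$. The triangle inequality through $x_{s_i(j)}$ then gives $\|x_b-x_j\|\le\sqrt{n\Delta_b}+\sqrt{n\Delta_j}$, which proves the second claim.

### A.3 Proof of Lemma 4.1

Let $\hat x^i=x_{s_i(j)}$ and $g^i=\nabla f_i(\hat x^i)$. By (4), $\operatorname{avg}_i\hat x^i-x_j=\alpha\operatorname{avg}_ig^i-e_j$. Expanding $\|\hat x^i-u\|^2$ around $x_j$ and averaging gives
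$$\Gamma_j(u)=-\Delta_j-2\alpha\operatorname{avg}_i\langle g^i,x_j-u\rangle.\tag{15}$$
Put $w^i=g^i-\nabla f_i(u)$. By (13),
$$\langle w^i,x_j-u\rangle\ge\tfrac1L\|w^i\|^2+\langle w^i,x_j-\hat x^i\rangle\ge-\tfrac L4\|x_j-\hat x^i\|^2.$$
Substituting this into (15) gives (9). By (14),
$$\langle g^i,x_j-u\rangle\ge f_i(x_j)-f_i(u)-\tfrac L2\|x_j-\hat x^i\|^2,$$
and substituting this into (15) gives (10).

### A.4 Proof of Lemma 4.2

Since $x^\star=\operatorname{avg}_i\mathrm T_i(x^\star)$ and each $\mathrm T_i$ is nonexpansive,
$$\|x_j-x^\star\|\le\operatorname{avg}_i\|x_{s_i(j)}-x^\star\|+\eta_j.\tag{16}$$
The claim follows by induction.

### A.5 Proof of Theorem 4.1

By Lemma 4.2,
$$2\langle e_j,x_j-x^\star\rangle\le2\eta_jR_j=R_j^2-R_{j-1}^2+\eta_j^2.\tag{17}$$
Take $u=x^\star$, and add (9) and (10) with weights $1-\bar\alpha/\alpha$ and $\bar\alpha/\alpha$. The coefficient of $-\Delta_j$ becomes $1-(\alpha+\bar\alpha)L/2\ge0$. Hence
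$$\|x_j-x^\star\|^2-\operatorname{avg}_i\|x_{s_i(j)}-x^\star\|^2+2\bar\alpha\big(f(x_j)-f(x^\star)\big)\le R_j^2-R_{j-1}^2+\eta_j^2.$$
Multiply by $p_j\le1$ and sum using (7). This gives
$$2\bar\alpha\sum_{j=1}^kp_j\big(f(x_j)-f(x^\star)\big)\le R_k^2+\sum_{j=1}^k\eta_j^2\le2R_k^2.$$
Now (11) follows from $\sum_{j=1}^kp_j=\tau_k$, the convexity of $f$, and (6).

### A.6 Proof of Lemma 4.3

We restart DAve-G from $u$. Set $y_l=u$ and $c_l=0$ for $l\le j$, and
$$y_l=\operatorname{avg}_i\mathrm T_i(y_{s_i(l)}),\qquad c_l=1+\operatorname{avg}_ic_{s_i(l)}\qquad(l>j).$$
Let $\gamma=\alpha\|\nabla f(u)\|$. We claim that $\|y_l-y_{l-1}\|\le\gamma(c_l-c_{l-1})$ for all $l\ge1$. This is trivial for $l\le j$. It holds for $l=j+1$, because $y_{j+1}=u-\alpha\nabla f(u)$ and $c_{j+1}=1$. For $l\ge j+2$, nonexpansiveness, the triangle inequality, and induction give
$$\|y_l-y_{l-1}\|\le\operatorname{avg}_i\|y_{s_i(l)}-y_{s_i(l-1)}\|\le\gamma\operatorname{avg}_i\big(c_{s_i(l)}-c_{s_i(l-1)}\big)=\gamma(c_l-c_{l-1}).$$
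Take $y=y_k$. By the claim,
$$\alpha\|\nabla f(y_k)\|=\big\|\operatorname{avg}_i\big(\mathrm T_i(y_{s_i(k)})-\mathrm T_i(y_k)\big)\big\|\le\gamma\operatorname{avg}_i\big(c_k-c_{s_i(k)}\big)=\gamma.$$

Finally, $v_l=\|x_l-y_l\|$ satisfies $v_l-\operatorname{avg}_iv_{s_i(l)}\le\eta_l$ for $l>j$. By (7), $v_k\le\pi_j[v]+\sum_{l=j+1}^kp_l\eta_l$. Jensen's inequality gives $\pi_j[v]\le\sqrt{M_j(u)}$.

### A.7 Proof of Theorem 4.2

After replacing $f_i$ by $\alpha f_i$ and subtracting a constant, we may assume that $\alpha=1$, $L<2$, and $f(x^\star)=0$. Write $\tau=\tau_k$ and $\kappa=1-L/2$, so that $B=6n^2/\kappa\ge6n^2$.

Lemma 4.2 and smoothness give $f(x_k)\le R_k^2$. This proves (12) if $R_k=0$. It also proves (12) if $\tau<400B^2$, since then $\varepsilon_k\ge4\tau$. Assume from now on that $R_k>0$ and $\tau\ge400B^2$, and put
$$\beta=\sqrt{B/\tau}\le\tfrac1{48},\qquad N=\lceil\beta\tau\rceil,\qquad\text{so that}\quad B/N\le\beta.$$
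We will use only the following properties of the numbers $R_j$, $j\ge N$. They follow from Lemma 4.2 and Assumption 4.3.
$$R_N>0,\quad M_N(x^\star)\le R_N^2,\quad\|x_j-x^\star\|\le R_j,\quad R_{j+1}=R_j+\eta_{j+1},\quad j\eta_j\le R_j.\tag{18}$$

The proof has five steps. Step 1 defines a Lyapunov function, and Step 2 bounds its increments. Step 3 removes the terms caused by staleness, and Step 4 sums the remaining ones. Step 5 passes to $f(x_k)$.

**Step 1: the Lyapunov function.** We split $(N,k]$ into four blocks
$$I_1=(N,j_1],\qquad I_2=(j_1,j_2],\qquad I_3=(j_2,j_3],\qquad I_4=(j_3,k].$$
Choose $j_1$ minimal such that $I_1$ has mass greater than $n$. Choose $j_3$ maximal such that $I_4$ has mass at least $96B^2$. Then choose $j_2$ maximal such that $I_3$ has mass at least $N$.

Since $p_j\le1$, the set $(0,N]$ and these three blocks require mass at most
$$N+(n+1)+(N+1)+(96B^2+1)\le2\beta\tau+97B^2\le\tau/3.$$
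The total mass is $\tau$, so the construction is possible. The mass $\tau'$ of $I_2$ and the mass $h$ of $I_4$ satisfy
$$\tau'\ge\tau-2\beta\tau-97B^2\ge\tfrac23\tau,\qquad96B^2\le h\le97B^2.\tag{19}$$

Define
$$\lambda=\frac{R_{j_1}+\sum_{j\in I_2}p_j\eta_j}{2(1-\beta)\tau'},\qquad\theta_j=\begin{cases}0,&j\in I_1\cup I_4,\\2(1-\beta)-\eta_j/\lambda,&j\in I_2,\\1,&j\in I_3.\end{cases}$$
The numerator of $\lambda$ is positive and at most $R_k$. Set $H_k=4B$, and $H_{j-1}=H_j+\theta_jp_j$ for $N<j\le k$. Then
$$H_{j_2}\ge4B+N,\qquad H_{j_1}=H_{j_2}+R_{j_1}/\lambda.\tag{20}$$
On $I_2$, the sequence $\theta_j$ is non-decreasing, so $H_j$ is first non-decreasing and then non-increasing. Its minimum over $[j_1,j_2]$ is therefore $H_{j_2}$. Consequently $H_j\ge4B$ on $[N,k]$, and $H_j\ge N$ on $[N,j_2]$.

We also have
$$\eta_j\le2\lambda H_j/N\qquad(j\in I_2).\tag{21}$$
This is clear if $\eta_j\le2\lambda$. Otherwise $\theta_l<0$ for all $l\in(j_1,j]$, and (18) and (20) give $H_j\ge H_{j_1}\ge R_N/\lambda\ge N\eta_j/\lambda$.

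For $j_1\le j\le k$, let
$$\Psi_j=\min_u\Big\{f(u)+\frac{M_j(u)}{2H_j}\Big\},$$
and let $u_j$ be the minimizer. With $z_j=\pi_j[x]$ and $V_j=M_j(z_j)$, we have $M_j(u)=\|z_j-u\|^2+V_j$. The optimality condition is $z_j-u_j=H_j\nabla f(u_j)$.

**Step 2: one increment.** Fix $j\in(j_1,k]$, and abbreviate
$$u=u_{j-1},\quad H=H_{j-1},\quad V=V_{j-1},\quad G=\nabla f(u),\quad g=\|G\|,\quad\xi=x_j-z_{j-1}.$$
Then $x_j-u=HG+\xi$. Define
$$E_j=M_{j-1}(u)=H^2g^2+V,\qquad\sigma_j^2=M_{j-1}(x_j)=\|\xi\|^2+V.$$
Using $u$ as a trial point in $\Psi_j$ gives
$$2H_j(\Psi_j-\Psi_{j-1})\le M_j(u)-M_{j-1}(u)+\theta_jp_jE_j/H.$$
By (7) and (9),
$$M_j(u)-M_{j-1}(u)\le p_j\big(-2\langle G-e_j,HG+\xi\rangle-\kappa\Delta_j\big).$$
Moreover, $-2\langle G-e_j,HG\rangle\le-2Hg^2+2H\eta_jg$, and
$$-2\langle G-e_j,\xi\rangle\le B\|G-e_j\|^2+\frac{\|\xi\|^2}B\le2Bg^2+2B\eta_j^2+\frac{\sigma_j^2-V}B.$$
Combining these inequalities, we obtain
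$$\Psi_j-\Psi_{j-1}\le\frac{p_j}{2H_j}\Big(A_j+\frac{\sigma_j^2}B-\kappa\Delta_j\Big),\tag{22}$$
where
$$A_j=-\big((2-\theta_j)H-2B\big)g^2+2H\eta_jg+2B\eta_j^2-\Big(\frac1B-\frac{\theta_j}H\Big)V.$$
The term containing $V$ is non-positive, because $\theta_j\le2$ and $H\ge4B$.

**Step 3: the staleness terms.** By Lemma 3.2,
$$\sigma_j^2\le2n\Delta_j+2n\sum_b\pi_{j-1}(b)\Delta_b.$$
Let $j>j_1$ and $\pi_{j-1}(b)>0$. The interval $(b,j]$ has mass at most $n$, so it cannot contain $I_1$. Thus $b>N$, and $H_b\le H_j+2n\le2H_j$.

For fixed $b$, the indices $j$ with $\pi_{j-1}(b)>0$ have total mass at most $n$, by Lemma 3.2 applied to the largest of them. Since also $\pi_{j-1}(b)\le p_b$, exchanging the order of summation gives
$$\sum_{j=j_1+1}^k\frac{p_j\sigma_j^2}{H_j}\le(2n+4n^2)\sum_{j=N+1}^k\frac{p_j\Delta_j}{H_j}\le\kappa B\sum_{j=N+1}^k\frac{p_j\Delta_j}{H_j}.$$
Now sum (22) over $j\in(j_1,k]$. Using $H_j=H_{j_1}$ on $I_1$ and $\Psi_{j_1}\le M_{j_1}(x^\star)/(2H_{j_1})$, we get
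$$\Psi_k\le\frac{M_{j_1}(x^\star)+\kappa\sum_{j\in I_1}p_j\Delta_j}{2H_{j_1}}+\sum_{j=j_1+1}^k\frac{p_jA_j}{2H_j}.\tag{23}$$

To bound the first term, sum (9) with $u=x^\star$ over $I_1$ with weights $p_j$. By (7), (17), and (18),
$$M_{j_1}(x^\star)+\kappa\sum_{j\in I_1}p_j\Delta_j\le R_{j_1}^2+\sum_{j\in I_1}\eta_j^2\le\Big(1+\frac1N\Big)R_{j_1}^2.$$
By (20) and $1/N\le\beta$, the first term of (23) is therefore at most $(1+\beta)\lambda R_{j_1}/2$.

**Step 4: the terms $A_j$.** For $j\in I_2$, we have $\beta H\ge\beta N\ge B$. Hence
$$A_j\le-\frac{H\eta_j}\lambda g^2+2H\eta_jg+2B\eta_j^2\le H\lambda\eta_j+2B\eta_j^2.$$
Using $H\le H_j+2$, $H_j\ge N$, and (21), we find
$$\frac{A_j}{2H_j}\le\frac{\lambda\eta_j}2\Big(1+\frac2N+\frac{4B}N\Big)\le(1+5\beta)\frac{\lambda\eta_j}2.$$

For $j\in I_3$, we have $\theta_j=1$, $2B\le H/2$, and $H\le H_j+1$. Hence
$$A_j\le-\tfrac H2g^2+2H\eta_jg+\tfrac H2\eta_j^2\le\tfrac52H\eta_j^2,\qquad\text{so}\qquad\frac{A_j}{2H_j}\le2\eta_j^2.$$

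For $j\in I_4$, we have $H=H_j=4B$ and $E_j=16B^2g^2+V$. Since $8\eta_jg\le2g^2+8\eta_j^2$,
$$\frac{A_j}{2H_j}=\frac{-6Bg^2+8B\eta_jg+2B\eta_j^2-V/B}{8B}\le\frac54\eta_j^2-\frac{g^2}2-\frac V{8B^2}\le2\eta_j^2-\frac{E_j}{32B^2}.$$

Put $\bar\eta=R_k/\tau'$. For $j>j_2$, (18) and $j_2\ge\tau'$ give $\eta_j\le R_{j_2}/j_2\le\bar\eta$. Substituting all these bounds into (23) and using the definition of $\lambda$ yields
$$\Psi_k+\frac1{32B^2}\sum_{j\in I_4}p_jE_j\le\frac{(1+5\beta)R_k^2}{4(1-\beta)\tau'}+2(N+1+h)\bar\eta^2.\tag{24}$$

**Step 5: from $\Psi_k$ to $f(x_k)$.** Choose $j\in I_4$ with the smallest $E_j$. Since $h\ge96B^2$, the left-hand side of (24) is at least $\Psi_k+3E_j$.

Apply Lemma 4.3 at index $j-1$ with $u=u_{j-1}$. It gives a point $y$ with
$$\|\nabla f(y)\|^2\le\frac{E_j}{16B^2},\qquad\|x_k-y\|\le\sqrt{E_j}+h\bar\eta.$$
Recall that $\Psi_k=f(u_k)+\|x_k-u_k\|^2/(8B)$. By (14), Young's inequality, and $L<2$,
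$$f(x_k)\le f(u_k)+\frac{\|x_k-u_k\|^2}{8B}+2B\|\nabla f(y)\|^2+\|x_k-y\|^2\le\Psi_k+3E_j+2h^2\bar\eta^2.$$
Together with (24) and (19), this gives
$$\frac{4\tau f(x_k)}{R_k^2}\le\frac{1+5\beta}{1-3\beta-97B^2/\tau}+\frac{18(N+1+h+h^2)}\tau.$$
The first denominator is at least $2/3$, so the first term is at most $1+12\beta+146B^2/\tau$. The second term is at most $18\beta+18(2+97B^2+97^2B^4)/\tau$. Their sum is at most $1+30\beta+2\cdot10^5B^4/\tau\le1+\varepsilon_k$, which proves (12).

### A.8 Proof of Theorem 4.3

Let $g=L\rho/(2\alpha L\tau_k+1)$, and let every $f_i$ equal
$$f(x)=\begin{cases}Lx^2/2,&|x|\le g/L,\\g|x|-g^2/(2L),&|x|\ge g/L.\end{cases}$$
Then $x^\star=0$. Take $x_0=\rho+\sum_{l=1}^k\eta_l$. We show by induction that, for $j\le k$,
$$x_j\ge\rho+\sum_{l=j+1}^k\eta_l-\alpha g\tau_j.\tag{25}$$
This holds for $j=0$. The right-hand side of (25) is always at least
$$\rho-\alpha g\tau_k=(\alpha L\tau_k+1)g/L\ge g/L.$$
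Hence, if (25) holds for all indices below $j$, every gradient used to compute $x_j$ equals $g$. Then (4) and (5) give (25) for $j$.

Every $x$ in the convex hull of $x_0,\dots,x_k$ is thus at least $\rho-\alpha g\tau_k$. Consequently,
$$f(x)\ge g(\rho-\alpha g\tau_k)-\frac{g^2}{2L}=\frac{g\rho}2=\frac{L\rho^2}{4\alpha L\tau_k+2}.$$

### A.9 Proof of Corollary 4.2

We keep the normalization and notation of Appendix A.7, whose objects depend on the horizon $k$. Since $\tau_k\to\infty$ and $R_k$ is bounded, Theorem 4.2 gives $f(x_k)\to0$.

**Step 1: convergence of the iterates.** In (24), we have $\Psi_k\ge0$, $k\in I_4$, and $p_k=1$. The right-hand side tends to zero, so $E_k\to0$. With $u=u_{k-1}$, we have
$$E_k=\operatorname{avg}_i\|x_{s_i(k)}-u\|^2\ge16B^2\|\nabla f(u)\|^2.$$
Nonexpansiveness then gives
$$\|x_k-u\|\le\operatorname{avg}_i\|x_{s_i(k)}-u\|+\|\nabla f(u)\|+\eta_k\to0.$$
Thus $\Delta_k\to0$.

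Every index active at $k$ is at least $\min_is_i(k)$, which tends to infinity. By Lemma 3.2,
$$\omega_k:=\max\{\|x_b-x_k\|:b\text{ is active at }k\}\to0.$$
The sequence $\{x_k\}$ is bounded, so it has a cluster point $x^\infty$, and this point minimizes $f$. For $l>k$, each $s_i(l)$ is either active at $k$ or lies in $[k,l)$. Induction with (16), applied to $x^\infty$, gives
$$\sup_{l\ge k}\|x_l-x^\infty\|\le\|x_k-x^\infty\|+\omega_k+\sum_{l>k}\eta_l.$$
Letting $k\to\infty$ along a subsequence that converges to $x^\infty$ proves that $x_k\to x^\infty$.

**Step 2: the rate.** Take $x^\star=x^\infty$. For $j\ge N$, define
$$R_j'=\frac1N+N\eta_N+\sup\big\{\|x_b-x^\star\|:b\ge\min_is_i(N+1)\big\}+\sum_{l=N+1}^j\eta_l.$$
The distribution $\pi_N$ is supported on indices that are at least $\min_is_i(N+1)$, and this minimum is at most $N$. Together with Assumption 4.3, this shows that the numbers $R_j'$ satisfy (18). For $\tau_k\ge400B^2$, Appendix A.7 therefore gives
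$$4\tau_kf(x_k)\le(1+\varepsilon_k)(R_k')^2.$$

As $k\to\infty$, we have $N\to\infty$. Also $N\eta_N\to0$, because $\{\eta_j\}$ is non-increasing and summable. With Step 1, this gives $R_k'\to0$, and hence $\tau_kf(x_k)\to0$.
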